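# Limits of Lifting for Ordered Domains with Distant Predecessor Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted first-order model counting for two-variable logic on an ordered domain of size $n$. The algorithm of Zou et al. supports the $k$-th predecessor relation with tables of size $O(p^kn^{p-1})$, where $p$ is the number of cells. We ask how far this can be improved by dynamic programs that, like theirs, combine tables bilinearly and allow position-dependent weights. For fixed $k$, their table size is worst-case optimal up to a factor depending only on $p$. For a fixed number of distances $k_1,\dots,k_m$ that grow with $n$, it can be far from optimal. We give an algorithm running in time $2^{O(W)}$, where the *width* $W$ measures how well the ratios $k_i/n$ can be simultaneously approximated. We prove unconditionally that, for one fixed sentence, every such dynamic program needs tables of size $2^{\Omega(W)}$. This holds for all cyclic distances, and for linear distances whose two largest sum to at most $n$. Under the same restriction, the width also limits arbitrary algorithms. With weights and observations at positions as input, counting is polynomial if $W=O(\log n)$, and is not polynomial if $W/\log n\to\infty$ unless $\mathsf{FPT}=\mathsf{W}[1]$.

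## 1 Introduction

Lifted inference in statistical relational models is commonly reduced to *weighted first-order model counting* (WFOMC). For sentences with two variables ($\mathbf{FO}^2$), WFOMC takes time polynomial in the domain size $n$, even when the domain is linearly ordered [13]. Zou et al. [16] made predecessor relations part of the order axiom. Their algorithm, IncrementalWFOMC2, supports the first $k$ predecessor relations in $O(p^{k+1}n^p)$ operations, where $p$ is the number of cells of the sentence. It also supports the immediate cyclic predecessor.

Many sequence models use only a few distances, some of them large. For example, the rule $Rain(x)\land Pred_k(x,y)\Rightarrow Rain(y)$ can link each day to the same day one season later. Zou et al. observe that omitting the intermediate distances does not help their algorithm [16, Remark 2]. Two questions follow. Is the factor $p^k$ necessary? And which distances remain tractable when they may grow with $n$?

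We first answer these questions for *table schemes*. These are dynamic programs that merge parts of the domain along any binary tree, update their tables bilinearly, and stay correct when the cell weights depend on the position. IncrementalWFOMC2 is a table scheme. For fixed $k$, we show that its worst-case table size is optimal up to a factor $2^{O(p)}$, even if only $Pred_1$ and $Pred_k$ are used (Theorem 1).

For growing distances the answer changes. Suppose the sentence uses the order, the immediate predecessor, and $m$ further distances $k_1,\dots,k_m$, with $m$ fixed. Define

$$W=\min_{t\ge1}\ \max\{\,t\lceil\log_2 n\rceil,\ |tk_1|_n,\dots,|tk_m|_n\,\},\tag{1}$$

where $|z|_n$ is the distance from $z$ to the nearest multiple of $n$. Here $t$ ranges over the reals for linear predecessor relations and over the integers for cyclic ones.

We give a table scheme running in time $2^{O(W)}$ (Theorem 2). We then show that one four-cell sentence forces every table scheme to have size $2^{\Omega(W)}$ (Theorem 3). This lower bound needs no complexity assumption. It holds for each individual choice of distances, provided that in the linear case the two largest sum to at most $n$. Section 7 derives the following instances.

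| Distances besides 1 | Width $W$ |
|---|---|
| linear, $k$ | $\Theta(\log n+\min\{k,(n/k)\log n\})$ |
| cyclic, $\lfloor n/3\rfloor$ | $\Theta(\log n)$ |
| linear, $\lfloor n/\sqrt2\rfloor$ | $\Theta(\log n)$ |
| cyclic, $\lfloor n/\sqrt2\rfloor$ | $\Theta(\sqrt{n\log n})$ |

Finally, under the same restriction on the distances, WFOMC can simulate nondeterministic computations with $\Omega(W)$ memory and $n^{\Omega(1)}$ steps (Theorem 4). This limits all algorithms that take the weights as input. If $W/\log n\to\infty$, counting with observations at given positions is not polynomial unless $\mathsf{FPT}=\mathsf{W}[1]$. If $W\ge n^{\Omega(1)}$, counting without observations is not polynomial unless $\mathsf E=\mathsf{NE}$.

## 2 Related Work

Tóth and Kuželka [13] introduced the linear order axiom, and Zou et al. [16] added general predecessor relations. The extended version of these papers [14] still treats $k$ as a constant. Kuang et al. [6] proved $\#\mathsf P_1$-hardness for a square grid axiom and for two linear orders. Their grid corresponds to $k=\sqrt n$, and it is the closest earlier hardness result. It does not locate the boundary of tractability or give a matching running time.

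Kůla et al. [7] lift $\mathbf{FO}^2$ with binary evidence of bounded treewidth. In the presence of the order, treewidth is no longer the right measure. For $k=\lfloor n/\log n\rfloor$, the graph of the predecessor relations has treewidth $O(\log n)$, whereas $W=\Theta(\log^2n)$. Meng et al. [10] prove exponential lower bounds for compiling $\mathbf{FO}^2$ sentences into circuits over all ground atoms. Those bounds hold even for liftable sentences.

We borrow several tools. The rank method is due to Nisan [12]. Viewing circulant graphs through lattices is standard, see [9], and our grid comes from a lemma of Davenport [4]. We also use the interpolation technique of Kuželka [8], the counter machines of Minsky [11], and the idea from [13] of constraining a matching by the order. We do not assume the Exponential Time Hypothesis, whose counting version a recent preprint claims to refute [17].

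## 3 Preliminaries

We write $\Delta=\{0,\dots,n-1\}$ and $\lambda=\lceil\log_2n\rceil$. The distance from $z$ to the nearest integer is $\|z\|$, and $\delta_i$ is the $i$-th basis vector. For sets of positions, $X<Y$ means that all of $X$ precedes all of $Y$.

### 3.1 Weighted Model Counting with Predecessor Relations

Fix $m\ge1$ and put $d=m+1$. Sentences may use the distinguished binary predicates $\le,P_0,\dots,P_m$.

**Definition 1.** A *layout* consists of integers $1=k_0<k_1<\dots<k_m<n$ and a type, linear or cyclic. It interprets $\le$ as the usual order on $\Delta$. It interprets $P_i(x,y)$ as $y=x+k_i$ in the linear type, and as $y\equiv x+k_i\pmod n$ in the cyclic type. Its *width* $W$ is given by (1). The layout is *admissible* if it is cyclic or satisfies $k_{m-1}+k_m\le n$.

Thus $P_i$ is the $k_i$-th predecessor relation. Every layout with $m=1$ or $k_m\le n/2$ is admissible. We always have $\lambda\le W\le n$. Two positions are *linked* if some $P_i$ holds between them in either direction.

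Each predicate has a rational weight for its true ground atoms and another for its false ones. Unspecified weights are 1. The weight of a model is the product over all ground atoms. We write $Z$ for the total weight of the models that agree with the layout. The WFOMC under the order axiom is $n!\cdot Z$, since all orderings contribute equally.

*Observations* are unary literals attached to positions, as in a hidden Markov model. They restrict the sum to the models that satisfy them.

### 3.2 Cells

Every $\mathbf{FO}^2$ sentence can be put in the form $\forall x\forall y:\psi(x,y)$, with $\psi$ quantifier-free, while preserving the total weight of each interpretation of the original predicates [1, 15]. A *cell* is a truth assignment to the atoms in the single variable $x$. We count only cells that are consistent with $\psi(x,x)$ and the axiom, and denote their number by $p$.

Once a cell $\sigma_x$ is chosen for every position $x$, the atoms on different pairs of positions are independent. The models with this cell assignment therefore have total weight

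$$F(\sigma)=\prod_{x}w_{\sigma_x}\prod_{x<y}r^{xy}_{\sigma_x\sigma_y}.\tag{2}$$

The matrix $r^{xy}$ depends only on which predecessor atoms hold between $x$ and $y$. All unlinked pairs share one matrix $r$.

Given a vector $u_x\in\mathbb R^p$ for each position, put
$$Z(u)=\sum_\sigma F(\sigma)\prod_xu_x(\sigma_x).$$
All-one vectors give $Z$, and zero-one vectors express observations.

### 3.3 Table Schemes

**Definition 2.** Fix a sentence, its weights and a layout. A *table scheme* is a rooted binary tree with leaf set $\Delta$, in which every node carries a real vector, its *table*. The table of leaf $x$ is $u_x$. The table of an inner node is a bilinear function of the tables of its children. Some linear function of the root table must equal $Z(u)$ for all $u$. The *size* of the scheme is the largest dimension of a table.

The tree and the coefficients may depend arbitrarily on the sentence, weights and layout. In particular, subtraction and any linear compression of the tables are allowed.

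IncrementalWFOMC2 is a table scheme that adds positions from left to right. Each update is linear in the previous table and in the cell weights of the new position. Its tables record the cell counts and the last $k$ cells, so its size is at most $p^k\binom{n+p-1}{p-1}$.

For $S\subseteq\Delta$, let $F_S$ be the matrix of values $F(\sigma)$, with rows indexed by the restriction of $\sigma$ to $S$ and columns by its restriction to $\Delta\setminus S$. We call $S$ and $\Delta\setminus S$ the two *sides*. Exchanging them transposes $F_S$.

**Lemma 1.** *For every table scheme and every $\Delta'\subseteq\Delta$ with $|\Delta'|\ge2$, there is a set $S$ containing between one third and two thirds of $\Delta'$ such that the scheme has size at least $\operatorname{rank}F_S$.*

*Proof.* Descend from the root, always to a child with the most leaves in $\Delta'$, until at most $2|\Delta'|/3$ such leaves remain. Let $S$ be the set of leaves below the node reached. It contains at least a third of $\Delta'$.

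If each $u_x$ is the indicator vector of $\sigma_x$, the output is $F(\sigma)$. The table at our node depends only on $\sigma|_S$. The output is linear in that table, with coefficients depending only on $\sigma|_{\Delta\setminus S}$. This factors $F_S$ through the table. ∎

All our rank bounds come from the following fact.

**Lemma 2.** *Let $G$ be a triangular real $\ell\times\ell$ matrix with nonzero diagonal, and let $I_1,\dots,I_\ell$ be nonempty finite intervals of integers. The matrix $(2^{a^{\top}Gb})$, indexed by $a,b\in I_1\times\dots\times I_\ell$, is nonsingular.*

*Proof.* By transposing, assume that $G$ is upper triangular. A kernel vector $(v_b)$ gives a Laurent polynomial $\sum_bv_b\xi_1^{b_1}\cdots\xi_\ell^{b_\ell}$ that vanishes, for every $a$, at the point
$$\xi_j=2^{\sum_{i\le j}a_iG_{ij}}\qquad(j=1,\dots,\ell).$$
Fix $a_1,\dots,a_{\ell-1}$ and vary $a_\ell$. Then $\xi_1,\dots,\xi_{\ell-1}$ stay fixed, while $\xi_\ell$ takes $|I_\ell|$ distinct nonzero values. Hence the coefficient of each power of $\xi_\ell$ vanishes at $(\xi_1,\dots,\xi_{\ell-1})$. Induction on $\ell$ gives $v=0$. ∎

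## 4 A Lower Bound for Fixed Predecessor Relations

We begin with the setting of [16], where $k$ is a constant.

**Theorem 1.** *For all $p,k\ge2$ there is a weighted $\mathbf{FO}^2$ sentence with $p$ cells, over the linear layout with distances $1$ and $k$, such that for all large $n$ every table scheme has size at least $p^k\,(n/8p)^{p-1}$.*

*Proof.* The sentence says that exactly one of $C_0(x),\dots,C_{p-1}(x)$ holds. For $0\le a,b<p$, it also defines
$$\begin{aligned}
R_{ab}(x,y)&\Leftrightarrow C_a(x)\land C_b(y)\land(P_0(x,y)\lor P_1(x,y)),\\
R(x,y)&\Leftrightarrow x<y\land\textstyle\bigvee_{l\ge1}(C_l(x)\land C_l(y)).
\end{aligned}$$
True atoms of $R_{ab}$ have weight $2^{ab}$, and true atoms of $R$ have weight 2. We identify the cells with $0,\dots,p-1$. Take $S$ from Lemma 1 with $\Delta'=\Delta$.

We first find $x_1,\dots,x_k\in S$ and $y_1,\dots,y_k\notin S$ whose link matrix $G$ is triangular with unit diagonal. Here $G_{ij}=1$ if $x_i$ and $y_j$ are linked, and $G_{ij}=0$ otherwise.

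- Suppose at least $k(k+2)$ pairs $\{x,x+1\}$ meet both sides. Take every $(k+2)$-th such pair until $k$ are chosen. Different pairs are more than $k$ apart, so $G$ is the identity.
- Otherwise, for large $n$, each side contains $k$ consecutive positions. Exchanging the sides if needed, assume that those in $S$ come first. Each residue class modulo $k$ then contains some $x\in S$ with $x+k\notin S$. Choose one per class, sort them as $x_1<\dots<x_k$, and put $y_i=x_i+k$. For $j>i$ we have $y_j-x_i>k$, so $G$ is triangular.

Next, take the shortest prefix of $\Delta$ that contains $\lceil n/6\rceil$ positions of one side. The other side has at least $n/6$ positions after this prefix. From these two sets, delete all positions within distance $k$ of the end of the prefix or of some $x_i$ or $y_i$. For large $n$, we obtain $X\subseteq S$ and $Y\subseteq\Delta\setminus S$, each of size at least $n/7$. They are linked neither to each other nor to any $x_i$ or $y_i$.

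Let $z=\lceil n/8p\rceil$. For each $c\in\{0,\dots,p-1\}^k$ and $a\in\{k,\dots,k+z-1\}^{p-1}$, select a row of $F_S$ as follows. Give $x_i$ the cell $c_i$. Choose the cells on $X$ so that exactly $a_l$ positions of $S$ have cell $l$, for each $l\ge1$. Give the rest of $S$ cell 0. This is possible because $(p-1)(k+z)\le n/7$ for large $n$. Select columns $(c',a')$ in the same way, using the $y_i$ and $Y$.

Pairs within one side only multiply rows and columns by positive numbers. Pairs across the sides contribute $2^{c^\top Gc'+a^\top a'}$. By Lemma 2, $\operatorname{rank}F_S\ge p^kz^{p-1}$. ∎

**Remark 1.** For $n\ge p$ we have $\binom{n+p-1}{p-1}\le(4en/p)^{p-1}$. The table size of IncrementalWFOMC2 is therefore within a factor $2^{O(p)}$ of this lower bound, independently of $k$ and $n$.

## 5 A Faster Algorithm for Distant Predecessor Relations

Theorem 1 requires $n$ to be large compared with $k$. When the distances grow with $n$, a different processing order can do much better. We wind the domain $t$ times around a circle, so that linked positions land close together, and then sweep the circle once.

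**Theorem 2.** *For every fixed $\mathbf{FO}^2$ sentence and every layout, there is a table scheme of size $2^{O(W)}$. It computes $Z$, with or without observations, in time $2^{O(W)}$ times a polynomial in the bit length of the weights.*

*Proof.* Let $t$ attain the minimum in (1). On $[1,n]$ the objective is piecewise linear with polynomially many pieces, so a rational minimizer can be found in polynomial time. Put
$$\eta=\max\{t,|tk_1|_n,\dots,|tk_m|_n\}\le W.$$
The *lap* of $x$ is $\lfloor tx/n\rfloor$, and its *phase* is the fractional part of $tx/n$. There are at most $\lceil t\rceil$ laps. Each is an interval of $\Delta$, along which the phase increases in steps of $t/n$.

The phases of linked positions differ by at most $\eta/n$ modulo 1. In the cyclic case this uses that $t$ is an integer.

Process the positions by increasing phase, breaking ties arbitrarily. Call a processed position *active* if it is linked to an unprocessed one. If $\varphi$ is the last processed phase, every active position has its phase in $[\varphi-\eta/n,\varphi]$ or in $[0,\eta/n]$. The number of active positions is therefore at most
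$$2\lceil t\rceil(\eta/t+1)\le8\eta.$$

A table entry is indexed by the cells of the active positions, together with the number of processed positions in each lap and cell. It stores the sum, over all matching cell assignments to the processed positions, of the product of those factors of $Z(u)$ that involve only processed positions.

To add a position $x$ with cell $l$, multiply an entry by three terms:

1. the weight $u_x(l)\,w_l$;
2. the factors in (2) between $x$ and the active positions, whose cells are recorded;
3. the product $\prod_ir_{il}^{\alpha_i}r_{li}^{\beta_i}$. Here $\alpha_i$ counts the inactive processed positions of cell $i$ in laps up to and including that of $x$, and $\beta_i$ counts those in later laps.

The third term is correct because inactive positions are not linked to $x$, and a processed position precedes $x$ exactly when its lap is not later than that of $x$. Both $\alpha_i$ and $\beta_i$ can be read from the index.

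Add the result to the entry with the updated counts and active cells. By induction the table keeps its stated meaning, and the entries of the last table sum to $Z(u)$.

The update is bilinear in the table and $u_x$. The table has at most
$$p^{8\eta}(n+1)^{p\lceil t\rceil}=2^{O(pW)}$$
entries. All numbers have polynomial bit length, and factors polynomial in $n$ are absorbed because $n\le2^W$. ∎

**Remark 2.** The choice $t=1$ gives the left-to-right order of IncrementalWFOMC2. Counting quantifiers and cardinality constraints can be added by the reductions of [8].

## 6 Lower Bounds for Distant Predecessor Relations

We now show that a large width forces a large grid, and that this grid makes counting expensive. In this section, implicit constants may depend on $m$.

### 6.1 Large Grids

We define partial maps $s_0,\dots,s_m$ on $\Delta$. In both types of layout, $s_0(x)=x+1$ for $x<n-1$. In a cyclic layout, $s_i(x)=(x+k_i)\bmod n$ for $i\ge1$. In a linear layout, put $K=k_m$ and
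$$s_m(x)=x+K,\qquad s_i(x)=K\lfloor x/K\rfloor+\big((x+k_i)\bmod K\big)\quad(1\le i<m),$$
where each $s_i(x)$ is defined when $x+k_i<n$.

Every $s_i$ is injective. Moreover, $x$ and $s_i(x)$ are joined by a path of at most two links, since the last formula gives $x+k_i$ or $x+k_i-K$.

**Lemma 3.** *There is a constant $\gamma>0$, depending only on $m$, with the following property. For every admissible layout, one can find in polynomial time a box $\mathcal B=\prod_{i=0}^m\{0,\dots,L_i-1\}$, with $V$ points, and an injection $f:\mathcal B\to\Delta$ such that*

1. *$f(0)=0$, and $f(a+\delta_i)=s_i(f(a))$ whenever $a,a+\delta_i\in\mathcal B$;*
2. *$V\ge\gamma n$, $\;V/L_0\ge\gamma W/\lambda$, and $V/L_i\ge\gamma W$ for all $i\ge1$.*

The proof is in Appendix A. We call the lines of $\mathcal B$ in direction 0 *tracks*. They are mapped to disjoint intervals of $\Delta$. There may be only about $W/\log n$ tracks. The missing logarithmic factor will come from the order.

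### 6.2 Table Schemes

Let $\Gamma_\star$ be the universal closure of
$$\begin{aligned}
R(x,y)&\Leftrightarrow A(x)\land A(y)\land\textstyle\bigvee_iP_i(x,y),\\
R'(x,y)&\Leftrightarrow A(x)\land B(y)\land x<y,
\end{aligned}$$
where true atoms of $R$ and $R'$ have weight 2. This encodes a Markov logic network with two soft rules and four cells.

**Theorem 3.** *For every admissible layout with $n\ge n_0(m)$, every table scheme for $\Gamma_\star$ has size $2^{\Omega(W)}$.*

*Proof.* Take the box of Lemma 3 and identify it with its image under $f$. Take $S$ from Lemma 1 with $\Delta'=\mathcal B$. An edge or link is *cut* if it meets both sides. We use two facts.

*(a) If $\Omega(W)$ edges of the box are cut, then $\operatorname{rank}F_S=2^{\Omega(W)}$.*

Each cut edge has a cut link on its path of at most two links, and each link lies on at most $4d$ such paths. So $\Omega(W)$ links are cut. Every position has at most $2d$ links. We can therefore greedily choose $\Omega(W)$ disjoint cut links $x_iy_i$, with $x_i\in S$, such that $x_i$ and $y_j$ are unlinked for $i\ne j$.

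Let $B$ be empty, and let $A$ range over the subsets of these endpoints. Up to positive row and column factors, the resulting submatrix is that of Lemma 2, with $G$ diagonal and all $I_i=\{0,1\}$. This proves (a).

*(b) Consider a box with $N$ points and longest side length $\ell$. If it has $Q$ pairs $(a,b)$ with $a\in S$ and $b\notin S$, then at least $Q/(N\ell)$ of its edges are cut.*

Join $a$ to $b$ by correcting the coordinates one after another. Each of these $Q$ paths has a cut edge. An edge in a direction of side length $\ell'$ lies on at most $(N/\ell')\,\ell'^2\le N\ell$ paths. This proves (b).

Let $\ell=\max_{i\ge1}L_i$. If $\ell\ge L_0$, then (b) gives at least $2V/(9\ell)=\Omega(W)$ cut edges, and (a) finishes the proof.

So assume $L_0>\ell$. Then $L_0\ge(\gamma n)^{1/d}$. Let $h=V/L_0$ be the number of tracks. Call a track *mixed* if each side contains at least a tenth of it.

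*Case 1: fewer than $h/10$ tracks are mixed.* Since $S$ contains at least a third of the box, at least $(\frac13-\frac1{10}-\frac1{10})h\ge h/8$ tracks have more than nine tenths of their points in $S$. The same holds for the other side.

Take one track of each kind. For at least $0.8L_0$ values of coordinate 0, the first is in $S$ and the second is not. Apply (b) to each slice on which coordinate 0 is constant, and sum over the slices. The number of cut edges is at least
$$\frac{(h/8)^2\cdot0.8L_0}{h\ell}=\frac V{80\,\ell}=\Omega(W),$$
and (a) applies again.

*Case 2: at least $h/10$ tracks are mixed.* Let $z=\lceil L_0/20\rceil$. In a mixed track, take the shortest prefix containing $z$ points of one side. At least $z$ points of the other side come after it.

The same side comes first in $g\ge h/20$ of the mixed tracks. Since tracks are disjoint intervals, we obtain sets
$$X_1<Y_1<X_2<Y_2<\dots<X_g<Y_g$$
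of size $z$, with all $X_i$ on one side and all $Y_i$ on the other.

For $a,b\in\{0,\dots,z\}^g$, let $A$ consist of the first $a_i$ points of each $X_i$, and let $B$ consist of the first $b_j$ points of each $Y_j$. The weight contributed by $R$ depends only on $a$. The weight contributed by $R'$ is $2^{\sum_{i\le j}a_ib_j}$. By Lemma 2,
$$\log_2\operatorname{rank}F_S\ge g\log_2(z+1)=\Omega(h\lambda)=\Omega(W).\qquad∎$$

Together with Theorem 2, this shows that the optimal size for $\Gamma_\star$ is $2^{\Theta(W)}$ on all large admissible layouts.

### 6.3 Arbitrary Algorithms

The next theorem is a reduction, so it makes no assumption on how $Z$ is computed. Its proof, in Appendix B, turns each track into a counter that stores $\Omega(\log n)$ bits.

**Theorem 4.** *Fix $m$, a layout type, and a nondeterministic Turing machine $\mathcal N$ with a one-way binary input and a work tape. There are an $\mathbf{FO}^2$ sentence $\Gamma$ and constants $\varepsilon>0$ and $n_0$ with the following property.*

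*Take an admissible layout with $n\ge n_0$, and a word $v$ of length at most $n^\varepsilon$ on which $\mathcal N$ uses time at most $n^\varepsilon$ and work space at most $\varepsilon W$. Whether $\mathcal N$ accepts $v$ can be decided in time polynomial in $n$, using an oracle for the count $Z$ of $\Gamma$ on this layout. The queries use observations and integer weights of $O(\log n)$ bits. If $v$ is unary, no observations are needed.*

A *family* assigns an admissible layout to every large $n$, in time polynomial in $n$, with $m$ and the type fixed. We call it *liftable* if, for each $\mathbf{FO}^2$ sentence, $Z$ can be computed in time polynomial in $n$ and the bit length of the weights.

By $\mathsf{FPT}=\mathsf W[1]$ we mean that one algorithm decides whether an $N$-vertex graph has a $\kappa$-clique in time $g(\kappa)N^{O(1)}$, for some function $g$ [5].

**Corollary 5.** *Consider a family of width $W(n)$.*

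1. *If $W(n)=O(\log n)$, it is liftable, even with observations.*
2. *If $W(n)/\log n\to\infty$, it is not liftable with observations unless $\mathsf{FPT}=\mathsf W[1]$.*
3. *If $W(n)\ge n^{\Omega(1)}$, it is not liftable, even without observations, unless $\mathsf E=\mathsf{NE}$.*

*Proof.* Part 1 follows from Theorem 2.

For part 2, let $\mathcal N$ read $N$ and $\kappa\le N$, and guess $\kappa$ distinct vertices. It then reads the edge list once, and accepts if $\binom\kappa2$ edges join guessed vertices. This takes time $N^{O(1)}$ and space $O(\kappa\log N)$.

Put $n=N^a$ for a large constant $a$, and compute $W(n)$. If $n$ is large enough and $\varepsilon W(n)$ exceeds the space bound, Theorem 4 and liftability decide the instance in time $N^{O(1)}$. Otherwise $N$ is bounded by a function of $\kappa$, because $W(n)/\log n\to\infty$, and we use exhaustive search.

For part 3, let $\mathcal N$ accept a unary language in $\mathsf{NP}$, and put $n=|v|^a$ for a large constant $a$. Theorem 4 and liftability place this language in $\mathsf P$. If every unary language in $\mathsf{NP}$ is in $\mathsf P$, then $\mathsf E=\mathsf{NE}$ [2]. ∎

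## 7 Examples

### 7.1 One Linear Distance

For a single distance $k$,
$$W=\Theta\big(\log n+\min\{k,\,(n/k)\log n\}\big).$$
The upper bound comes from $t=1$ and $t=n/k$. For the lower bound, if $t\le n/(2k)$ then $|tk|_n=tk\ge k$. Otherwise $t\lambda\ge n\lambda/(2k)$.

Counting is thus polynomial at both ends of the range, for $k=O(\log n)$ and for $k=\Omega(n)$. Corollary 5(2) applies in between, whenever $k/\log n\to\infty$ and $k/n\to0$. The width peaks at $k=\Theta(\sqrt{n\log n})$.

### 7.2 One Cyclic Distance

Let $k=\lfloor\alpha n\rfloor$ with $0<\alpha<1$. If $\alpha$ is rational, taking its denominator as $t$ gives $W=O(\log n)$.

In general, $|tk|_n\ge n\|t\alpha\|-t$. If $\alpha$ is irrational, every bounded $t$ gives a value $\Omega(n)$, so $W/\log n\to\infty$. Assuming $\mathsf{FPT}\ne\mathsf W[1]$, the family is therefore liftable with observations exactly when $\alpha$ is rational.

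For a quadratic irrational we have $\|t\alpha\|=\Omega(1/t)$. The optimal $t$ is at most $W/\lambda$, so $W^2=\Omega(n\lambda)$. Dirichlet's theorem gives an integer $1\le t\le\lceil\sqrt{n/\lambda}\,\rceil$ with $|tk|_n\le\sqrt{n\lambda}$. Hence $W=\Theta(\sqrt{n\log n})$.

### 7.3 Two Linear Distances

Let $k_1=\lfloor\alpha n\rfloor$ and $k_2=\lfloor\beta n\rfloor$, where $0<\alpha<\beta$ and $\alpha+\beta\le1$. Either distance alone is liftable.

If $\alpha/\beta=a/b$ for positive integers $a$ and $b$, then $t=a/\alpha$ gives $W=O(\log n)$. Otherwise $\max\{\|t\alpha\|,\|t\beta\|\}$ is bounded away from zero on every interval $[1,T]$, so $W/\log n\to\infty$. Assuming $\mathsf{FPT}\ne\mathsf W[1]$, the two distances together are liftable with observations exactly when $\alpha/\beta$ is rational.

## 8 Conclusion

Among table schemes, IncrementalWFOMC2 has optimal worst-case size for fixed distances, up to a factor depending on the number of cells. For a fixed number of arbitrary distances, the optimal worst-case size on admissible layouts is $2^{\Theta(W)}$. On these layouts, the same width separates easy from hard families for all algorithms, when weights and observations are input and $\mathsf{FPT}\ne\mathsf W[1]$.

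Two questions remain open. One is to find the right width for linear layouts with $k_{m-1}+k_m>n$. The other is to prove hardness without observations, from a standard assumption, when $W$ is only slightly larger than $\log n$.

## A Construction of the Grid

We use Mahler's transference theorem [3, Chapter VIII]. Let $\Lambda\subset\mathbb R^\nu$ be a full-rank lattice whose nonzero dual vectors all have $\ell_1$-norm at least $1/\rho$. Then all successive minima of $\Lambda$ in the maximum norm are at most $\nu!\,\rho$.

**Lemma 4.** *Let $q\ge2$ and $g_0=1,g_1,\dots,g_{\nu-1}$ be integers, and let $\rho\ge1$. Suppose that every integer $t\ge1$ satisfies*
$$\max\{\lambda t/q,\ \|tg_1/q\|,\dots,\|tg_{\nu-1}/q\|\}\ge1/\rho.$$
*Then there are positive integers $L_0=O(\lambda\rho)$ and $L_1,\dots,L_{\nu-1}=O(\rho)$, with product $\Omega(q)$, such that the sums $\sum_ia_ig_i$ with $0\le a_i<L_i$ are distinct modulo $q$. The constants depend only on $\nu$.*

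*Proof.* Consider the lattice
$$\Lambda=\{(a_0/\lambda,a_1,\dots,a_{\nu-1}):a\in\mathbb Z^\nu,\ \textstyle\sum_ia_ig_i\equiv0\pmod q\}.$$
It has determinant $q/\lambda$. Its dual consists of the vectors
$$(\lambda t/q,\ tg_1/q+z_1,\dots,tg_{\nu-1}/q+z_{\nu-1}),\qquad t,z_i\in\mathbb Z.$$
Every nonzero dual vector has norm at least $1/\rho$. This follows from the hypothesis if $t\ne0$, and from $\rho\ge1$ if $t=0$.

Let $E_0=\{0\}$. For $j=1,\dots,\nu$, choose a lattice vector outside $E_{j-1}$ of least maximum norm $\mu_j$, and let $E_j$ be the span of the vectors chosen so far. The numbers $\mu_1\le\dots\le\mu_\nu$ are the successive minima, so $\mu_\nu\le\nu!\,\rho$. Expanding the determinant of the chosen vectors gives $\nu!\prod_j\mu_j\ge q/\lambda$.

Following Davenport [4], we match the minima with the coordinates. For $j=1,\dots,\nu$, choose $e_j\in E_j$ of maximum norm 1 that vanishes in the coordinates $\pi(1),\dots,\pi(j-1)$. It exists because $\dim E_j=j$. Let $\pi(j)$ be a coordinate in which $e_j$ has absolute value 1. Then $\pi$ is a bijection onto the coordinates, and $e_1,\dots,e_j$ is a basis of $E_j$.

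Let $v\in\Lambda$ be nonzero, and let $j$ be least with $v\in E_j$. Write $v=\sum_{i\le j}\alpha_ie_i$, and put $M=\max_{i\le j}|v_{\pi(i)}|$. Coordinate $\pi(i)$ gives $|\alpha_i|\le M+\sum_{l<i}|\alpha_l|$. Hence
$$\mu_j\le\|v\|_\infty\le\sum_i|\alpha_i|\le2^\nu M.$$
So every nonzero $v\in\Lambda$ has some $i$ with $|v_{\pi(i)}|\ge2^{-\nu}\mu_i$.

Set $L_{\pi(i)}=\lceil2^{-\nu}\mu_i\rceil$ if $\pi(i)\ne0$, and $L_0=\lceil2^{-\nu}\lambda\mu_i\rceil$ if $\pi(i)=0$. Two congruent sums give a vector $v\in\Lambda$ with $|v_{\pi(i)}|<2^{-\nu}\mu_i$ for all $i$, which must be zero. The bounds on the $L_i$ follow from those on the $\mu_j$. ∎

*Proof of Lemma 3.* If $W=\lambda$, take $L_0=n$ and all other sides equal to 1. Otherwise put $\rho=n/W\ge1$. It suffices to find a box satisfying property 1 with
$$V=\Omega(n),\qquad L_0=O(\lambda\rho),\qquad L_i=O(\rho)\quad(i\ge1).$$

For a cyclic layout, apply Lemma 4 with $q=n$ and $g_i=k_i$. Its hypothesis is the definition of $W$. Put $f(a)=(\sum_ia_ik_i)\bmod n$. A step in direction 0 never wraps from $n-1$ to 0, since only the origin is mapped to 0. So property 1 holds.

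For a linear layout, apply Lemma 4 with $q=K=k_m$ and the integers $k_0,\dots,k_{m-1}$. To check its hypothesis for an integer $t\ge1$, substitute the real number $tn/K$ in (1). The term for $k_m$ vanishes, and dividing by $n$ gives the required inequality. Put
$$L_m=\Big\lfloor\frac{n-k_{m-1}}K\Big\rfloor,\qquad f(a)=\Big(\Big(\sum_{i<m}a_ik_i\Big)\bmod K\Big)+a_mK.$$
Admissibility gives $L_m\ge1$. Also $L_m>n/K-2$, and therefore $L_m\ge n/(3K)$. Thus $V=\Omega(n)$.

Taking $t=1$ in (1) gives $W\le\max\{\lambda,K\}$. Since $W>\lambda$, we have $W\le K$, and so $L_m\le\rho$.

The map $f$ is injective, and $f(a)+k_i<L_mK+k_{m-1}\le n$ for $i<m$. As before, steps in direction 0 do not wrap modulo $K$. Hence property 1 holds.

The side lengths determine $f$ through property 1. A suitable box can therefore be found by trying at most $n^d$ candidates. ∎

## B Proof of Theorem 4

For a fixed sentence, $Z$ is a polynomial in the weights of true atoms. It has a constant number of variables and degree at most $n^2$ in each. Its coefficients count the models with prescribed cardinalities of all predicates. They can be recovered by interpolation from the weights $0,\dots,n^2$, as in [8].

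We may therefore impose any polynomial-time condition on cardinalities. It remains to construct a sentence that has a model satisfying such conditions exactly when $\mathcal N$ accepts $v$. Take $\mathcal B$ and $f$ from Lemma 3.

### B.1 Defining the Box

If $\phi(x)$ is an $\mathbf{FO}^2$ formula, then so are $\phi(s_i(x))$ and $\phi(s_i^{-1}(x))$, read as false when the map is undefined. The graph of $s_0$ is $P_0(x,y)\land x\le y$. For $i\ge1$, the graph of $s_i$ is $P_i$, except in a linear layout with $i<m$.

For this last case, add
$$\forall x:\ Odd(x)\Leftrightarrow\exists y\,(P_m(y,x)\land\neg Odd(y)).$$
This forces $Odd(x)$ to hold exactly when $\lfloor x/K\rfloor$ is odd. Then $\phi(s_i(x))$ is
$$\exists y\,\Big(P_i(x,y)\land\big[(\chi\land\phi(y))\lor\big(\neg\chi\land\exists x\,(P_m(x,y)\land\phi(x))\big)\big]\Big),$$
where $\chi$ abbreviates $Odd(x)\Leftrightarrow Odd(y)$. The inverse is expressed by following the same links backwards. Position 0 is definable as the least element.

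We first define the axes. Require that $Axis_i$ contains 0, contains $s_i^{-1}(x)$ for each of its other members $x$, and has exactly $L_i$ members.

If $s_i$ has a cycle, its length is the additive order of $k_i$ modulo $n$ (cyclic case) or modulo $K$ (linear case). This order is at least $L_i$, because $f$ is injective. Going backwards from a member of $Axis_i$ must therefore reach 0. Otherwise $Axis_i$ would contain a whole cycle in addition to 0. It follows that $Axis_i=\{f(a\delta_i):0\le a<L_i\}$.

Next introduce predicates $Box$ and $End_i$, subject to these conditions:

- $Box(0)$ holds, and $|Box|=V$.
- For $x\in Axis_i$, $End_i(x)$ fails exactly when $s_i(x)\in Axis_i\setminus\{0\}$.
- If $Box(x)\land\neg End_j(x)$, then $Box(s_j(x))$ holds, and $End_i(x)\Leftrightarrow End_i(s_j(x))$ for all $i\ne j$.

Induction on $\sum_ia_i$ shows that $Box(f(a))$ holds, and that $End_i(f(a))$ holds exactly when $a_i=L_i-1$. For the second claim, use the axis condition if $a$ lies on axis $i$. Otherwise use the point $a-\delta_j$ for some $j\ne i$ with $a_j>0$.

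The cardinality condition now gives $Box=f(\mathcal B)$. Conversely, this interpretation satisfies all the conditions. Finally, $a_i>0$ holds exactly when $s_i^{-1}(f(a))$ satisfies $Box\land\neg End_i$.

The sentence can thus recognize all faces of $\mathcal B$ and move along its edges. It can impose any fixed set of local rules on a labelling of $\mathcal B$ by a finite alphabet.

### B.2 Counters

Take unary predicates $U$, $D$ and $Nil$, with $U$ and $D$ disjoint. For $0\le x\le n$, put
$$H(x)=|\{y<x:U(y)\}|-|\{y<x:D(y)\}|.$$
Add the universal closures of
$$\begin{gathered}
M(x,y)\Rightarrow U(x)\land D(y)\land x<y,\\
U(x)\Rightarrow\exists y\,M(x,y),\qquad D(x)\Rightarrow\exists y\,M(y,x),\\
R_U(x,y)\Leftrightarrow U(x)\land Nil(y)\land x<y,\\
R_D(x,y)\Leftrightarrow D(x)\land Nil(y)\land x<y,
\end{gathered}$$
with the conditions $|M|=|U|=|D|$ and $|R_U|=|R_D|$.

The relation $M$ must be a perfect matching that sends each member of $U$ to a later member of $D$. Such a matching exists exactly when $H\ge0$ everywhere and $H(n)=0$. Moreover,
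$$|R_U|-|R_D|=\sum_{x\in Nil}H(x).$$
So the requirements can be met exactly when $H\ge0$, $H(n)=0$, and $H$ vanishes on $Nil$.

Require $Nil$ at the first point of each track. Tracks are intervals, so along each track $H$ behaves as a nonnegative counter that starts at zero. The marks $U$, $D$ and $Nil$ increment it, decrement it and assert that it is zero. A decrement followed by an increment asserts that it is nonzero.

Conversely, any valid counter histories on the tracks meet the requirements, provided that they all end at zero and no marks lie outside the box. We use three independent copies of this construction.

### B.3 Simulating the Machine

Let $L_j$ be a longest side, so that $L_j\ge(\gamma n)^{1/d}$. Direction $j$ represents time. Each time slice has $h=V/L_j$ points, which serve as tape squares.

We list these points in the reflected, or snake, order. Consecutive points are adjacent. The directions to the next and previous points depend only on the parities of the coordinates and on the faces that the point touches. A head that keeps these parities in its state can therefore use the slice as a linear tape.

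The usual local rules now make the labels describe a run of a fixed nondeterministic machine $\mathcal N'$, specified below. The first slice is blank, with one head on its first square. Each later slice follows by a transition. The last slice is accepting, and an accepting machine idles.

We write one such sentence for each $j$ and guard it by $\exists x\,J_j(x)$, for a new predicate $J_j$. Cardinality conditions select the desired $j$.

*Reading the input.* We may assume that $\mathcal N$ reads $v$ and an end marker $\#$ before accepting, and reads nothing afterwards. Disjoint predicates $In_0,In_1,In_\#\subseteq Box$ mark whole time slices. To read a symbol, $\mathcal N'$ idles until a marked slice arrives. A marked slice is forbidden when $\mathcal N'$ is not waiting. In every model, the machine therefore reads exactly the sequence of marks.

Let $T$ exceed the bound on non-idle steps obtained below. With observations, we mark the $i$-th symbol of $v\#$ at time $iT$ and declare all other slices unmarked. If $v$ is unary, we instead require
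$$|In_0|=0,\qquad|In_1|=h|v|,\qquad|In_\#|=h.$$
In both cases the machine reads $v\#$, and the schedule with marks at times $iT$ is permitted.

*The case $j\ge1$.* Here $h\ge\gamma W$. For small $\varepsilon$, the machine $\mathcal N'$ simulates $\mathcal N$ directly, in $O(n^\varepsilon)$ non-idle steps.

*The case $j=0$.* Here $h\ge\gamma W/\lambda$, and each tape square is a track with three counters. Apart from the initial $Nil$ marks, counter marks appear exactly where the head performs the corresponding operation.

Represent the work tape of $\mathcal N$ by two stacks of bits. Each stack occupies an initial segment of the squares and uses one counter in each. A label marks its top square. A square stores a nonempty bit string $\omega$ as the number with binary expansion $1\omega$.

To push a bit, $\mathcal N'$ nondeterministically either doubles the top counter and adds the bit, or starts the next square. To pop a bit, it halves the top counter and reads the remainder. If the counter becomes 1, it clears the counter and moves the top mark back. With the third counter as scratch space, doubling or halving a value $z$ takes $O(z)$ steps [11]. Before accepting, $\mathcal N'$ empties both stacks.

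Every accepting run of $\mathcal N'$ simulates an accepting run of $\mathcal N$, however the stacks are divided among the squares.

Conversely, suppose that $\mathcal N$ accepts. Let $\mathcal N'$ start a new square whenever the top one holds $b=\lfloor\lambda/(4d)\rfloor$ bits. It then needs $\lceil O(\varepsilon W)/b\rceil$ squares. For small $\varepsilon$ this is at most $h$, since $h$ is an integer with $h\ge\gamma W/\lambda$.

Each stack operation takes $O(2^b+n^\varepsilon)$ steps, including head movements. There are thus $O(n^{2\varepsilon+1/(4d)})$ non-idle steps, and all counters end at zero.

*Length of the run.* In both cases we may take $T=O(n^{2\varepsilon+1/(4d)})$. For $\varepsilon\le1/(6d)$, the whole run lasts at most
$$(|v|+2)\,T=O(n^{3\varepsilon+1/(4d)})=O(n^{3/(4d)})$$
steps. For large $n$ this is less than $L_j$. A model satisfying the cardinality conditions and observations therefore exists exactly when $\mathcal N$ accepts $v$. ∎
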